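# A Short Lyapunov Proof of Convergence of the Linear Bigradient Flow for PCA and MCA

Claude

*Autonomous unpublished manuscript*

A short proof is given of the convergence theorem of Wang and Karhunen for the averaged equation of their linear hierarchic bigradient algorithm. As in their theorem, the wanted eigenvalues are simple and the penalty parameter tends to infinity. For two or more neurons, the published hypothesis on the initial weights is insufficient and has to be corrected. We show that the weight vectors converge, in order and up to sign, to the principal or minor eigenvectors if and only if the leading principal minors of the initial weight matrix, written in the eigenvector basis, are nonzero. The proof rests on one differential inequality for a squared norm minus a log-determinant. It uses no induction over the neurons and no stability theory.

## 1. Introduction

Principal Component Analysis (PCA) describes data by the directions in which they vary most, and Minor Component Analysis (MCA) by those in which they vary least. Let $\mathbf C$ be the $n\times n$ covariance matrix of a zero-mean input vector. Denote its eigenvalues by $\lambda(1)\ge\dots\ge\lambda(n)$ and corresponding orthonormal eigenvectors by $\mathbf c(1),\dots,\mathbf c(n)$. PCA asks for the first $m$ of these vectors, and MCA for the last $m$.

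Neural rules for these tasks go back to Oja's single unit$^{9}$ and Sanger's hierarchic network.$^{12}$ Building on a penalty term used by Chauvin,$^{1}$ Wang and Karhunen$^{14}$ introduced the bigradient algorithm, which passes from PCA to MCA by a change of sign. Their main result, Theorem 2 of Ref. 14, identifies the limits of its averaged differential equation. Their argument treats one neuron at a time and replaces the earlier weight vectors by their limits. This step is not justified, and the statement is false as printed (Example 1 below).

Complete analyses exist for related systems. The closest is that of Gao, Li and Lu,$^{3}$ whose iteration is, after rescaling, a discretization of the same equation with a constant penalty parameter. For small steps, they prove convergence from almost every point of a bounded region, using induction over the columns, perturbation estimates and the stable manifold theorem. Manton, Helmke and Mareels$^{7}$ study a penalized gradient flow for both PCA and MCA. Recent global results for subspace rules$^{5,13}$ have two stages, one for orthonormality and another for the subspace. Determinant conditions on the initial weights are known for Oja's flows from Yan, Helmke and Moore$^{16}$ and from Liu and Liu.$^{6}$ None of these results is stated for the bigradient equation with a growing penalty, for which we know of no earlier complete proof.

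In this paper, we prove the theorem with its hypothesis on the initial weights replaced by a necessary and sufficient one. A single Lyapunov function controls the lengths, the angles and the subspace of the first $j$ weight vectors together. The individual vectors are then obtained by a subtraction.

The ingredients have precedents. Plumbley$^{11}$ used information-type Lyapunov functions to prove convergence to the principal subspace from almost everywhere, and his work is the nearest source for our logarithmic term. A log-determinant is combined with a squared norm in the criterion of Miao and Hua$^{8}$ and in Stein's loss.$^{4}$ Our eigenvalue estimate follows the usual proof of Fan's maximum principle,$^{2}$ keeping the gap term. Recovering vectors from nested subspaces is familiar from simultaneous iteration.$^{15}$ What we add is the observation that these pieces fit the bigradient equation exactly. No result of the cited papers is used in the proofs.

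Section 2 treats one neuron, and Sec. 3 states the main theorem. Section 4 compares the published and the corrected hypotheses through examples. Conclusions are drawn in Sec. 5, and all proofs are in Appendix A.

## 2. The Bigradient Flow for One Neuron

### 2.1. *The averaged equation*

To treat both problems together, we define a symmetric matrix $\mathbf A$ with eigenvalues $a_1\ge\dots\ge a_n$ and orthonormal eigenvectors $\mathbf e_1,\dots,\mathbf e_n$ as follows:

- In the PCA case, $\mathbf A=\mathbf C$, $a_i=\lambda(i)$ and $\mathbf e_i=\mathbf c(i)$.
- In the MCA case, $\mathbf A=-\mathbf C$, $a_i=-\lambda(n-i+1)$ and $\mathbf e_i=\mathbf c(n-i+1)$.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix.

The linear bigradient rule adds a Hebbian or anti-Hebbian term to a term that pulls the weight vector toward unit length. Its averaged equation is:

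$$\frac{d\mathbf z}{dt}=\mathbf A\mathbf z+\beta(1-\mathbf z^T\mathbf z)\mathbf z. \tag{1}$$

The penalty parameter $\beta=\beta(t)$ is the ratio of the two learning rates. Throughout, it is positive and continuous on $[0,\infty)$. Local integrability would also suffice, with derivatives read almost everywhere.

### 2.2. *Asymptotic solutions*

The one-unit result of Ref. 14 needs no correction. For completeness, Appendix A proves it in the following form.

**Theorem 1**

*In Eq. (1), assume that $a_1$ is a simple eigenvalue and that $\mathbf e_1^T\mathbf z(0)$ is nonzero, with sign $\sigma$. Then $\mathbf z/\|\mathbf z\|\to\sigma\mathbf e_1$. If also $\beta(t)\to b$, where $0<b\le\infty$ and $b+a_1>0$, then*

$$\mathbf z(t)\to\sigma\sqrt{1+a_1/b}\;\mathbf e_1 .$$

*In particular, $\mathbf z(t)\to\sigma\mathbf e_1$ if $\beta(t)\to\infty$.*

The inequality $b+a_1>0$ is automatic for PCA. For MCA it reads $b>\lambda(n)$.

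## 3. The Bigradient Flow for Several Neurons

### 3.1. *The hierarchic case*

Let $\mathbf Z=[\mathbf z_1,\dots,\mathbf z_m]$ be the $n\times m$ weight matrix, with $m\le n$. The averaged equation of the hierarchic algorithm, Eq. (26) of Ref. 14, is:

$$\frac{d\mathbf Z}{dt}=\mathbf A\mathbf Z+\beta\,\mathbf Z\,\mathrm{upper}[\mathbf I-\mathbf Z^T\mathbf Z]. \tag{2}$$

The operator upper keeps the entries on and above the diagonal and replaces the others by zero. Define the minors:

$$\Delta_0=1,\qquad \Delta_j=\det\big[\mathbf e_i^T\mathbf z_k\big]_{i,k=1}^{j},\quad j=1,\dots,m. \tag{3}$$

### 3.2. *Asymptotic analysis*

The main result, proved in Appendix A, is the following.

**Theorem 2**

*In Eq. (2), assume that $a_1,\dots,a_m$ are simple eigenvalues of $\mathbf A$ and that $\beta(t)\to\infty$. The solution exists for all $t\ge0$. Each column $\mathbf z_j(t)$, $j=1,\dots,m$, converges to $\mathbf e_j$ or $-\mathbf e_j$ if and only if*

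$$\Delta_j(0)\neq0\quad\text{for all } j=1,\dots,m. \tag{4}$$

*The sign of the $j$th limit is then the sign of $\Delta_{j-1}(0)\Delta_j(0)$.*

Thus the limits are $\pm\mathbf c(j)$ in the PCA case and $\pm\mathbf c(n-j+1)$ in the MCA case. The parameter $\beta$ may grow at any rate and need not be monotone. The initial weights need not be orthonormal, and the eigenvalues of $\mathbf C$ need not be nonzero.

In place of Eq. (4), Ref. 14 assumes that $\mathbf e_j^T\mathbf z_j(0)\ne0$ for every $j$. Condition (4) is the same requirement imposed after an elimination. If $\Delta_{j-1}(0)\neq0$, subtract from $\mathbf z_j(0)$ the combination of earlier columns that cancels its components along $\mathbf e_1,\dots,\mathbf e_{j-1}$. The component of the remainder along $\mathbf e_j$ is $\Delta_j(0)/\Delta_{j-1}(0)$.

Since Eq. (4) is necessary, Theorem 2 covers every initial matrix for which the published conclusion is true. Each $\Delta_j$ is a nonzero polynomial in the weights, so the excluded matrices form a set of measure zero.

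### 3.3. *The symmetric case*

Omitting the operator upper from Eq. (2) gives the averaged equation of the symmetric algorithm. The same proof applies to it. If $\beta(t)\to\infty$, $\Delta_m(0)\ne0$, and either $m=n$ or $a_m>a_{m+1}$, then $\mathbf Z\mathbf Z^T$ tends to the orthogonal projector onto the span of $\mathbf e_1,\dots,\mathbf e_m$.

## 4. Examples

The examples below are exact. They apply to both PCA and MCA, under the assumptions of Theorem 2 on the eigenvalues and on $\beta$.

**Example 1**

The published hypothesis is not sufficient. Take $\mathbf C=\mathrm{diag}(3,2,1)$, $m=2$, and the orthonormal initial vectors:

$$\mathbf z_1(0)=\frac{\mathbf e_1+\mathbf e_2+\mathbf e_3}{\sqrt3},\qquad \mathbf z_2(0)=\frac{\mathbf e_1+\mathbf e_2-2\mathbf e_3}{\sqrt6}.$$

All assumptions of Theorem 2 of Ref. 14 hold. However, $\Delta_2(0)=0$, and Eq. (8) below shows that $\Delta_2(t)=0$ for all $t$. Convergence to $\pm\mathbf e_1,\pm\mathbf e_2$ would force $|\Delta_2|\to1$, so it cannot occur. For any $2\le m\le n$, another counterexample is obtained by starting all columns at $\mathbf e_1+\dots+\mathbf e_m$.

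**Example 2**

The published hypothesis is not necessary either. Take $m=2$, $\mathbf z_1(0)=\mathbf e_1+\mathbf e_2$ and $\mathbf z_2(0)=\mathbf e_1$. Although $\mathbf z_2(0)$ is orthogonal to $\mathbf e_2$, we have $\Delta_1(0)=1$ and $\Delta_2(0)=-1$. Hence $\mathbf z_1\to\mathbf e_1$ and $\mathbf z_2\to-\mathbf e_2$.

**Example 3**

Suppose that $\mathbf z_i(0)=\pm\mathbf e_i$ for all $i<j$. Then $\Delta_j(0)=\pm\mathbf e_j^T\mathbf z_j(0)$, and the two hypotheses on the $j$th column agree. This is the situation to which the induction in Ref. 14 tacitly reduces the problem.

## 5. Conclusions

For simple wanted eigenvalues and a penalty tending to infinity, we have determined exactly which initial weights lead the linear hierarchic bigradient flow to the ordered principal or minor eigenvectors.

The proof is short because of one cancellation. The penalty enters the derivatives of $\|[\mathbf z_1,\dots,\mathbf z_j]\|^2$ and $\log\Delta_j^2$ through the same trace. In their difference, all that remains of it is minus a sum of squares. No neuron has to wait for the earlier ones to converge, so no errors need to be propagated between neurons. Equilibria need not be classified, and neither an invariance principle nor the stable manifold theorem is required.

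Like the theorems of Ref. 14, these results concern the averaged equations with a linear learning function. No claim is made about the stochastic recursion or about nonlinear learning functions.

## Appendix A

Fix $j\le m$ and put:

$$\mathbf W=[\mathbf z_1,\dots,\mathbf z_j],\qquad \mathbf D=\mathbf I-\mathbf W^T\mathbf W,\qquad \mathbf U=\mathrm{upper}[\mathbf D],\qquad d=\|\mathbf D\|.$$

By the triangular form of Eq. (2), these columns satisfy the closed equation $\dot{\mathbf W}=\mathbf A\mathbf W+\beta\mathbf W\mathbf U$. Because $\mathbf D$ is symmetric:

$$\operatorname{tr}\mathbf U=\operatorname{tr}\mathbf D,\qquad \operatorname{tr}(\mathbf D\mathbf U)=\sum_{i\le k}D_{ik}^2\ge\tfrac12d^2. \tag{5}$$

Using $\mathbf W^T\mathbf W=\mathbf I-\mathbf D$, we get:

$$\frac12\frac{d}{dt}\|\mathbf W\|^2=\operatorname{tr}(\mathbf W^T\mathbf A\mathbf W)+\beta\operatorname{tr}\mathbf D-\beta\operatorname{tr}(\mathbf D\mathbf U). \tag{6}$$

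The right side is at most $a_1\|\mathbf W\|^2+j\beta$. Taking $j=m$ shows that solutions of Eq. (2), and hence of Eq. (1), cannot blow up in finite time. They therefore exist for all $t\ge0$.

### Proof of Theorem 1

This is the classical one-unit argument (compare Refs. 10 and 14), and it is not needed for Theorem 2. By Eq. (1), $\mathbf z(t)$ is a positive multiple of $\exp(t\mathbf A)\mathbf z(0)$. Its direction therefore tends to $\sigma\mathbf e_1$, and $q=\|\mathbf z\|^2/(\mathbf e_1^T\mathbf z)^2\to1$.

For the second claim, $u=(\mathbf e_1^T\mathbf z)^{-2}$ satisfies, for large $t$:

$$\dot u=-2(\beta+a_1)\Big(u-\frac{q}{1+a_1/\beta}\Big). \tag{7}$$

The rate $2(\beta+a_1)$ is eventually bounded below by a positive constant, and the fraction tends to $(1+a_1/b)^{-1}$. Hence $u$ has this limit too, which proves the claim. ∎

### Proof of Theorem 2

Put $\mathbf E=[\mathbf e_1,\dots,\mathbf e_j]$ and $\mathbf P=\mathbf E\mathbf E^T$. Split $\mathbf W$ into $\mathbf X=\mathbf E^T\mathbf W$ and $\mathbf Y=(\mathbf I-\mathbf P)\mathbf W$, and let $s=\|\mathbf Y\|^2$. Then $\Delta_j=\det\mathbf X$ and $\mathbf W^T\mathbf W=\mathbf X^T\mathbf X+\mathbf Y^T\mathbf Y$.

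**1. The determinant.** Since $\dot{\mathbf X}=\mathrm{diag}(a_1,\dots,a_j)\mathbf X+\beta\mathbf X\mathbf U$, the formula $\dot\Delta_j=\operatorname{tr}(\mathrm{adj}(\mathbf X)\dot{\mathbf X})$ gives:

$$\dot\Delta_j=(a_1+\dots+a_j+\beta\operatorname{tr}\mathbf D)\,\Delta_j. \tag{8}$$

So $\Delta_j$ either vanishes identically or keeps a strict sign. The claimed convergence implies $|\Delta_j|\to1$, and hence Eq. (4) is necessary. Assume it from now on.

**2. The Lyapunov inequality.** Define:

$$V=\|\mathbf W\|^2-\log\Delta_j^2-j.$$

Let $r_k=\|\mathbf W^T\mathbf e_k\|^2$, so that $\operatorname{tr}(\mathbf W^T\mathbf A\mathbf W)=\sum_k a_kr_k$. The terms $\beta\operatorname{tr}\mathbf D$ from Eqs. (6) and (8) cancel in $\dot V$, and Eq. (5) yields:

$$\tfrac12\dot V\le\sum_{k=1}^n a_kr_k-\sum_{k\le j}a_k-\tfrac12\beta d^2. \tag{9}$$

The largest eigenvalue of $\mathbf W^T\mathbf W$ is at most $1+d$, so $r_k\le1+d$. Also $\sum_{k>j}r_k=s$ and $\sum_kr_k-j=-\operatorname{tr}\mathbf D$. Let $\delta=a_j-a_{j+1}>0$; if $j=n$, then $s=0$ and we take $\delta=1$. With $K=\sum_{k\le j}(a_k-a_j)+\sqrt j\,|a_j|$, it follows that:

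$$\begin{aligned}\sum_{k=1}^n a_kr_k-\sum_{k\le j}a_k&=\sum_{k\le j}(a_k-a_j)(r_k-1)+\sum_{k>j}(a_k-a_j)r_k-a_j\operatorname{tr}\mathbf D\\&\le Kd-\delta s.\end{aligned}$$

Expanding the squares shows that:

$$\|\mathbf W\mathbf W^T-\mathbf P\|^2=\|\mathbf W^T\mathbf W\|^2-2\|\mathbf X\|^2+j=d^2+2s. \tag{10}$$

Therefore, whenever $\beta>\delta$:

$$\dot V\le 2Kd-(\beta-\delta)d^2-\delta(d^2+2s)\le\frac{K^2}{\beta-\delta}-\delta\,\|\mathbf W\mathbf W^T-\mathbf P\|^2. \tag{11}$$

**3. The limit.** If $x_1,\dots,x_j>0$ are the eigenvalues of $\mathbf X^T\mathbf X$, then:

$$V=s+\sum_{i=1}^j(x_i-1-\log x_i)\ge0.$$

So along any sequence of matrices $\mathbf W$ with $\det\mathbf X\neq0$, we have $V\to0$ exactly when $s\to0$ and $\mathbf X^T\mathbf X\to\mathbf I$. This is equivalent to $s\to0$ and $d\to0$, and by Eq. (10) to $\mathbf W\mathbf W^T\to\mathbf P$.

Given $\varepsilon>0$, there is consequently an $\eta>0$ such that $V\ge\varepsilon$ implies $\|\mathbf W\mathbf W^T-\mathbf P\|^2\ge\eta$. Since $\beta\to\infty$, Eq. (11) shows that from some time on, $\dot V\le-\delta\eta/2$ whenever $V\ge\varepsilon$. Thus $V$ falls below $\varepsilon$ and stays there. Hence $V\to0$ and $\mathbf W\mathbf W^T\to\mathbf P$, that is:

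$$\sum_{i\le j}\mathbf z_i\mathbf z_i^T\;\to\;\sum_{i\le j}\mathbf e_i\mathbf e_i^T. \tag{12}$$

**4. Subtraction.** Equation (12) holds for every $j\le m$, and trivially for $j=0$. Subtracting consecutive cases gives $\mathbf z_j\mathbf z_j^T\to\mathbf e_j\mathbf e_j^T$. Being continuous in $t$, the vector $\mathbf z_j$ converges to $\sigma_j\mathbf e_j$ for a fixed sign $\sigma_j$. Finally, $\Delta_j\to\sigma_1\cdots\sigma_j$ without changing sign, so $\sigma_j$ is the sign of $\Delta_{j-1}(0)\Delta_j(0)$. ∎

For the symmetric case of Sec. 3.3, take $j=m$ and $\mathbf U=\mathbf D$. The trace identity and the lower bound in Eq. (5) still hold, since $\operatorname{tr}(\mathbf D\mathbf U)=d^2$. The derivation of Eq. (12) is then unchanged, and it uses only the gap at $j=m$ and the condition $\Delta_m(0)\neq0$.
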